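# Certified Robustness to Rounded Input Transformations: The Limits of Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing over the parameter of a composable transformation gives certificates that do not depend on the image size. A real attack ends by rounding the pixel values. This breaks composability, and the known repair adds Gaussian noise that grows with the image. We prove that such a loss is unavoidable. For $m$ pixels and $L+1$ levels, every smoothing scheme that certifies a fixed interval of gamma corrections, contrast reductions, blurs or interpolated rotations at a fixed confidence must distort the pixels by order $\min(1,\sqrt m/L)$, up to a logarithmic factor. So the curse of dimensionality holds for attacks with a single parameter.

We then find the best distortion that can be guaranteed for all image sizes and bit depths. For gamma factors in $[1-\varepsilon,1+\varepsilon]$ and confidence $1-\delta$, it is $\Theta(\varepsilon/\log(1/\delta))$ if the certificate is computed at the clean input and $\Theta(\varepsilon)$ if it is computed at the attacked one. Both rates are attained by a new Poisson smoothing with closed-form certificates for all monotone tone curves. For contrast reduction the first rate improves to a power of $\delta$.

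## 1 Introduction

Randomized smoothing [Lecuyer et al., 2019; Li et al., 2019; Cohen et al., 2019] turns an arbitrary classifier into one with robustness certificates. For large $\ell_\infty$-balls it suffers from the curse of dimensionality [Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020]. Parameterized transformations seem to be free of this problem. If they compose, one can randomize the parameter alone, and the number of pixels never enters the certificate [Fischer et al., 2020; Li et al., 2021].

Muravev and Petiushko [2021] developed this approach for multiplicative parameters and applied it to gamma correction. They distinguished an *idealized* setting, where pixels are real numbers, from a *realistic* one, where the attacked image is stored with 8 bits per channel. In the second setting they used the double smoothing of Fischer et al. [2020], which hides the rounding error under Gaussian noise. On CIFAR-10 their certified accuracy fell from 81% on the interval $(0.154,2.44)$ to at most 33% on $(0.86,1.15)$. They also asked whether asymmetric distributions could escape the limitations of conventional smoothing.

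This leaves a basic question. Is the cost of the realistic setting a defect of double smoothing, or must every method pay it? We answer it for arbitrary schemes, including asymmetric, input-dependent and feature-space ones.

Our contributions are the following:

- A lower bound showing that rounding brings the curse of dimensionality to one-parameter attacks, and that double smoothing has the optimal dependence on image size and bit depth, up to a logarithm (Theorem 2);
- Poisson posterization, a smoothing whose certificates include rounding and do not depend on the image size (Theorem 1);
- Matching bounds for realistic gamma correction: up to logarithms, no scheme beats the better of double smoothing and posterization (Theorem 4);
- An exponential separation between contrast reduction and gamma correction, which have the same certificates in the idealized setting (Theorem 5).

## 2 Background

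An image is a vector $x\in\{0,\dots,L\}^m$, and we call the numbers $x_i/L$ its values. Let $\Phi_\gamma:[0,1]^m\to[0,1]^m$, $\gamma\in\Gamma$, be a family of transformations. The realistic attack is
$$A_\gamma x=\operatorname{round}\big(L\,\Phi_\gamma(x/L)\big),\qquad \operatorname{round}(u)=\lfloor u+\tfrac12\rfloor .$$

A *smoothing scheme* assigns to each image $x$ a probability distribution $K_x$ on some measurable space $\mathcal Y$. For a base classifier $f$ on $\mathcal Y$, the smoothed classifier is $g(x)=\arg\max_c K_x(f=c)$. Throughout, $0<\delta\le1/16$ and logarithms are natural.

**Definition 1.** A scheme has the *forward guarantee* at level $\delta$ if, for all $x$, all $\gamma\in\Gamma$ and all measurable $E$,
$$K_x(E)\le\delta\ \Longrightarrow\ K_{A_\gamma x}(E)<\tfrac12 .$$
It has the *backward guarantee* if the same holds with $x$ and $A_\gamma x$ interchanged.

Here $E$ is the set where $f$ disagrees with the top class. The forward guarantee says that confidence $1-\delta$ at a clean input protects it from all attacks. This is what certified accuracy measures. The backward guarantee says that confidence $1-\delta$ at a possibly attacked input determines the prediction at the unknown original. It corresponds to the individual guarantee of Fischer et al. [2020]. The two coincide when the attacks are invertible and the family is closed under inversion. Establishing confidence $1-\delta$ by sampling takes order $1/\delta$ evaluations of $f$.

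A scheme that ignores its input has both guarantees, so we must measure what a scheme destroys. We do not want to charge it for a random global transformation that a few parameters would undo.

**Definition 2.** A scheme has *distortion $D$ with $b$ advice bits* if there is a set $\mathcal D$ of at most $2^b$ measurable decoders $d:\mathcal Y\to\mathbb R^m$ such that for every $x$
$$\mathbb E_{y\sim K_x}\ \min_{d\in\mathcal D}\ \frac1m\,\|d(y)-x/L\|_1\le D .$$

The best decoder is chosen with knowledge of both $x$ and $y$. This freedom only strengthens the lower bounds.

## 3 Smoothing for rounded transformations

### 3.1 Poisson posterization

A rounded tone curve is a nondecreasing map $A$ of $\{0,\dots,L\}$ to itself with $A(0)=0$, applied to every pixel. This covers gamma correction, contrast change with clipping, and any sequence of such edits with rounding after each. Put
$$r_a=A(a)-A(a-1),\qquad V_1=\frac1L\sum_{a=1}^L|r_a-1|,\qquad V_2=\frac1L\sum_{a=1}^L(r_a-1)^2 .$$

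**Definition 3.** *Poisson posterization* with parameter $k>0$ draws independent $\xi_1,\dots,\xi_L\sim\mathrm{Poisson}(k/L)$ and applies the same map $\psi_\xi(a)=\xi_1+\dots+\xi_a$ to every pixel.

So about $k$ random thresholds are placed on the intensity axis, and each pixel is replaced by the number of thresholds below it. The attack multiplies the mean of $\xi_a$ by $r_a$. Thus the rounded attack is again an exact change of multiplicative parameters.

**Theorem 1.** *Let $g$ be smoothed by Poisson posterization and let $A$ be a rounded tone curve. Let $\underline{p_A}>\overline{p_B}$ bound the probability of a class $c_A$ from below and that of every other class from above.*

*(a) If these bounds hold at $x$, then $g(Ax)=c_A$ whenever*
$$kV_2<-\log\left(1-\frac{(\underline{p_A}-\overline{p_B})^2}{\underline{p_A}+\overline{p_B}}\right).\tag{1}$$

*(b) If they hold at $Ax$, then $g(x)=c_A$ whenever $2(1-e^{-kV_1})<\underline{p_A}-\overline{p_B}$.*

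*(c) The distortion is at most $2/k$ with $2k\log_2(L+1)$ advice bits.*

All proofs are in Appendix A. For $\overline{p_B}=1-\underline{p_A}$, condition (1) reads $4\underline{p_A}(1-\underline{p_A})<e^{-kV_2}$. Table 1 gives values for gamma correction. Its first two intervals are those used by Muravev and Petiushko [2021].

| $\Gamma$ | bound on $LV_2$ | $k=8$ | $k=16$ | $k=32$ |
|---|---|---|---|---|
| $[0.86,1.15]$ | 28 | 0.883 | 0.955 | 0.993 |
| $[0.71,1.33]$ | 92 | 0.986 | 0.9993 | 0.999998 |
| $[0.71,2]$ | 128 | 0.996 | 0.99992 | 0.99999998 |

*Table 1: Values of $\underline{p_A}$ that certify all rounded gamma corrections in $\Gamma$, for 8-bit images of any size (Appendix C).*

### 3.2 A lower bound for all schemes

We consider transformations that are local, contract some pixels, and depend on the parameter in a nondegenerate way.

**Definition 4.** A family is *$\kappa$-regular* if there are a path $\gamma(s)\in\Gamma$, $s\in[0,1]$, a closed interval $I\subset[0,1]$ of length $\kappa$, and a set $S$ of at least $\kappa m$ pixels, called *sites*, with the following properties. Each site $i$ has an input patch $P_i\ni i$ and an output set $O_i$, both of size at most $1/\kappa$, and the patches are pairwise disjoint. On $[0,1]\times I^m$ the map $\Phi(s,t)=\Phi_{\gamma(s)}(t)$ satisfies, for every site $i$:

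- **(R1)** For $j\in O_i$, the output $\Phi_j$ depends only on $s$ and the pixels of $P_i$, and has $C^4$ norm at most $1/\kappa$. No other output depends on $t_i$.
- **(R2)** $\kappa\le\max_{j\in O_i}|\partial_{t_i}\Phi_j|\le1-\kappa$.
- **(R3)** $\big|\nabla_t\,\partial_s\sum_{j\in O_i}h_j\Phi_j\big|\ge\kappa|h|$ for all $h\in\mathbb R^{O_i}$.

Gamma correction, contrast reduction, finite blur filters, and bilinearly interpolated translation, rotation and scaling are regular, with $\kappa$ independent of the image size (Appendix B). So is every family containing one of them.

**Theorem 2.** *For every $\kappa>0$ there is $c>0$ with the following property. Consider a $\kappa$-regular family and a scheme with distortion $D$ and $b$ advice bits, and put $\Lambda=b+\log(L/\delta)$. If the scheme has the backward guarantee at level $\delta$, then*
$$D+\frac1L\ \ge\ c\,\min\left\{1,\ \frac1L\sqrt{\frac m\Lambda}\right\}.\tag{2}$$
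*If it has the forward guarantee, then (2) holds with $c\delta$ in place of $c$.*

The idea is as follows. Each rounded attack merges a constant fraction of the pairs of adjacent levels, and a sample drawn at the attacked image cannot tell merged levels apart. The guarantee transfers this blindness to samples drawn at the clean image. As the parameter varies, the merged pairs change so fast that a sample blind to many attacks is blind to almost all pairs. Such a sample cannot describe the image accurately.

The forward bound is not limited to certificates computed from one confidence value. It holds, with $\delta=1/(4n)$, for every sound procedure that certifies $g$ from $n\ge4$ queries to $f$ (see the remark after Lemma 6).

## 4 Multiplicative transformations

### 4.1 Idealized setting

Gamma correction $t\mapsto t^\gamma$ and contrast change $t\mapsto\gamma t$ obey the same composition law, so the Rayleigh smoothing of Muravev and Petiushko [2021] gives them the same certificates. The random factor can be undone to accuracy $O(1/L)$ with $O(\log L)$ advice bits. Hence the distortion is $O(1/L)$ for every $m$.

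### 4.2 Realistic setting

We first record what double smoothing achieves. The construction is that of Fischer et al. [2020].

**Proposition 3.** *Fix a compact interval $\Gamma\subset(0,\infty)$ of gamma factors, consider images with values bounded below by a positive constant, and let $L$ be large. Double smoothing has both guarantees at level $\delta$, with $O(\log L)$ advice bits and distortion*
$$O\left(\frac1L+\frac1L\sqrt{\frac m{\log(1/\delta)}}\right).$$

For gamma correction the proof of Theorem 2 uses only such images. Up to the additive term $1/L$, and until the distortion becomes constant, the two results therefore match. For the backward guarantee with $\delta\le1/L$ they agree within a constant factor. For either guarantee at fixed $\delta$ they agree within $\sqrt{\log L}$.

For large images double smoothing is useless, and the question becomes how small the constant distortion can be.

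**Theorem 4.** *Consider gamma correction with $\Gamma=[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon\le1/3$. Put*
$$D_*=\frac{\varepsilon}{\log(1/\delta)}\ \text{ for the forward guarantee},\qquad D_*=\varepsilon\ \text{ for the backward guarantee}.$$

*(a) For all $L$ and $m$, Poisson posterization with a suitable $k=k(\varepsilon,\delta)$ has the guarantee and distortion at most $24D_*$.*

*(b) There is an absolute constant $c>0$ such that, for $L\ge L_0(\varepsilon,\delta)$ and all $m$, every scheme with the guarantee, distortion $D$ and $b$ advice bits satisfies*
$$D+\frac1L\ \ge\ c\,\min\left\{D_*,\ \frac1{L\log^2L}\sqrt{\frac m{b+\log^2L}}\right\}.$$
*This remains true if only factors $\gamma\le1$ and images with values in $[1/2,1]$ are considered.*

Take $b\le\log^2L$, which suffices for both constructions when $L$ is large. On the images of Proposition 3, the better of the two is then optimal within a factor $O(\log^3L)$. Once $m\ge L^2\log^6L$, posterization is optimal within an absolute constant. In particular, no bit depth recovers the idealized setting for all image sizes.

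For the forward guarantee some condition on $L$ is necessary. There are at most $(L+1)^2$ distinct rounded gamma corrections, and with very small $\delta$ one can simply try them all.

### 4.3 Contrast and volume change

Now let $A_\gamma(a)=\operatorname{round}(\gamma a)$ and $\Gamma=[1/2,1]$. This lowers the contrast of an image or the volume of an audio signal. We smooth by $x\mapsto\operatorname{round}(x/\alpha)$, where $\alpha$ is a random odd integer with probability $3/4$ and has a continuous distribution otherwise.

**Theorem 5.** *For all $L$, $m$ and $\delta$, rounded contrast reduction admits a scheme with the forward guarantee at level $\delta$, $O(\log(L+1))$ advice bits, and distortion at most $126\sqrt\delta+5/L$.*

Suppose we want distortion at most $D+O(1/L)$ for all sizes and bit depths on this interval, with advice independent of $m$. For the forward guarantee, contrast reduction needs $1/\delta$ between orders $D^{-1}$ and $D^{-2}$, while gamma correction needs $1/\delta\ge e^{c/D}$. For the backward guarantee no $\delta$ suffices for either transformation once $D$ is small. So asymmetry can be worth an unbounded amount. What matters is that the clean distribution may dominate the attacked one without the converse being true.

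## 5 Further research

Our lower bounds concern schemes that must preserve every image in a range of intensities. A scheme built for one task may discard most pixel information and still classify well. It would be useful to have versions of the bounds for natural image distributions.

The lower bounds are also asymptotic. We have not computed $c$ or $L_0$, so they give no numerical limit for 8-bit images. Theorem 1 applies to such images as stated, but we have not trained classifiers under posterization and make no claim about their accuracy.

For contrast reduction, the optimal exponent of $\delta$ lies between $1/2$ and $1$ and remains open.

## 6 Related work

The closest works are Fischer et al. [2020] and Muravev and Petiushko [2021], which bound the rounding error in $\ell_2$ and absorb it with Gaussian noise. Other frameworks widen the class of certifiable transformations [Li et al., 2021; Hao et al., 2022; Korzh et al., 2023]. We know of no earlier lower bound on the cost of rounding. Enumerating the attacked images [Pei et al., 2017] gives forward certificates at a cost that grows with the format, and gives no backward ones. Voráček and Hein [2023] study finite precision in the smoothing procedure itself.

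The known dimension barriers [Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020] let the attacker move all pixels independently. Our attacker chooses one number, and for gamma correction the number of available attacks does not even grow with $m$.

Reducing the bit depth is an old empirical defense [Xu et al., 2018], and Levine and Feizi [2021] use random thresholds to certify $\ell_1$-balls. The new point in Theorem 1 is that Poisson thresholds transform exactly under rounded tone curves. Passing from a divergence to a certificate is standard [Li et al., 2019; Dvijotham et al., 2020].

The statistic in our lower bounds is modeled on fingerprinting arguments from differential privacy [Bun et al., 2014; Dwork et al., 2015]. Lemma 7 uses the almost-orthogonality argument of the large sieve [Montgomery, 1978]. Lemma 8 uses Weyl's criterion, and Theorem 5 uses the spacing of Farey fractions.

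## 7 Conclusion

Rounding changes what randomized smoothing can certify. It brings the curse of dimensionality to one-parameter transformations, whatever distribution is used. For gamma correction the best response, up to logarithms, is Gaussian noise on small images and random posterization on large ones. Rounding also separates the two directions of certification, and it separates transformations that the idealized theory treats as identical.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We have $\psi_\xi\circ A=\psi_{\xi'}$, where $\xi'_a=\sum_{A(a-1)<j\le A(a)}\xi_j$. These sums run over disjoint sets, so the $\xi'_a$ are independent Poisson variables with means $kr_a/L$.

(a) The law of $\xi'$ has density $Z=\prod_a r_a^{\xi_a}e^{-k(r_a-1)/L}$ with respect to that of $\xi$, where $0^0=1$. The Poisson generating function gives $\mathbb EZ^2=e^{kV_2}$.

Fix a class $c\ne c_A$, and let $p_A,p_c$ be the two class probabilities at $x$. Let $H$ equal $1$ if $f(\psi_\xi x)=c_A$, equal $-1$ if $f(\psi_\xi x)=c$, and equal $0$ otherwise. By Cauchy–Schwarz, the margin at $Ax$ is
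$$\mathbb E[ZH]\ \ge\ p_A-p_c-\sqrt{(e^{kV_2}-1)\big(p_A+p_c-(p_A-p_c)^2\big)} .$$
This is positive when $e^{-kV_2}>1-(p_A-p_c)^2/(p_A+p_c)$. The last fraction increases in $p_A$ and decreases in $p_c$, so (1) suffices.

(b) Two Poisson variables whose means differ by $u\ge0$ can be coupled to agree with probability $e^{-u}$. Hence the total variation distance between $\xi$ and $\xi'$ is at most $1-e^{-kV_1}$. Each class probability changes by at most this amount.

(c) Given $\xi$, decode $\psi_\xi(a)$ as $a'/L$, where $a'$ is the least level with the same image. Decode values outside the range of $\psi_\xi$ as $0$. The event $a-a'\ge j$ forces $j$ specified variables to vanish, so
$$\mathbb E(a-a')\le\sum_{j\ge1}e^{-jk/L}\le L/k .$$
Keep only the decoders with $\sum_a\xi_a\le2k$. There are at most $(L+1)^{2k}$ of them. The other values of $\xi$ have probability at most $1/k$ by Chebyshev's inequality, and cause error at most $1$. ∎

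### A.2 Proof of Theorem 2

In this subsection $c,C,C_1,C_2$ are positive constants depending only on $\kappa$. We may assume that $L$ is large, since otherwise the term $1/L$ proves (2).

**1) Localization.** Restrict $s$ to an interval $J$ and shrink $I$, to lengths depending only on $\kappa$. By (R1)–(R3) we may then assume the following on $J\times I^m$.

- (i) Each site has a fixed output $j(i)\in O_i$ with $|\partial_{t_i}\Phi_{j(i)}|\ge\kappa/2$.
- (ii) For $j\in O_i$ there are constants $c_{ij}$ with $|c_{ij}|\le1-\kappa$ and $|\partial_{t_i}\Phi_j-c_{ij}|\le\kappa/4$.
- (iii) For each site $i$ and each $h\in\mathbb R^{O_i}$ there is a fixed $l\in P_i$ with $|\partial_{t_l}\partial_s(h\cdot\Phi)|\ge c|h|$.

Let $W=LI\cap\mathbb Z$ and let $x$ be uniform on $W^m$. Call its restriction to the non-sites the *background*. Independently, draw $s$ from a distribution $\rho$ with a smooth density supported in the interior of $J$. Write $A_s=A_{\gamma(s)}$.

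An *edge* is a pair $(i,a)\in S\times\mathbb Z$, and it is *inner* if $a,a+1\in W$. An inner edge is *merged by $s$* if changing site $i$ from $a$ to $a+1$ leaves $A_sx$ unchanged. By (R1), this depends only on $s$ and the background. The edges adjacent to $x$ are $e_i^-=(i,x_i-1)$ and $e_i^+=(i,x_i)$.

**2) The statistic.** Put $R=C_1(DL+1)$ and $\varphi(u)=\max(-R,\min(u,R))$. For $z\in\mathbb R^S$ and a function $v$ on edges, define
$$U(v)=U_{x,z}(v)=\frac1{|S|}\sum_{i\in S}\Big[v(e_i^-)\,\varphi(z_i-x_i+1)-v(e_i^+)\,\varphi(z_i-x_i)\Big].$$
Call $z$ *accurate* for $x$ if $|z_i-x_i|\le R-1$ for at least half of the sites. Since $\varphi$ is nondecreasing, an accurate $z$ satisfies $U(1)\ge1/2$.

A *test family* assigns to each $s$ and each background a set $\mathcal V_s$ of at most $N$ functions on edges. Each function takes values of norm at most $B$ in a Hilbert space and vanishes on edges not merged by $s$. Put
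$$\zeta=C_2BR\sqrt{\frac{\Lambda+\log N}m},\qquad G(x,z)=\{s:\ \|U_{x,z}(v)\|\le\zeta\ \text{ for all }v\in\mathcal V_s\}.$$
Lemma 6 below shows that, for suitable $C_1\ge1$ and $C_2$,
$$\mathbb E_x\ \sup_{z\text{ accurate}}\rho(G(x,z))\ \ge\ \theta,\qquad \theta=\begin{cases}\delta/2&\text{(forward guarantee)},\\ 1/3&\text{(backward guarantee)}.\end{cases}\tag{3}$$
It remains to choose tests for which the left side is small.

**3) The tests.** Let $\chi\ge0$ be smooth and $1$-periodic, with mean $1$ and support within $\kappa/8$ of the integers. For an inner edge put
$$w_s(i,a)=\prod_{j\in O_i}\chi\Big(L\Phi_j(s,x^{i\to a}/L)+\frac{c_{ij}}2\Big),$$
where $x^{i\to a}$ is $x$ with site $i$ set to $a$. Put $w_s=0$ on the other edges.

Suppose $w_s(i,a)>0$. By (ii), for each $j\in O_i$ the values of $L\Phi_j$ at $a$ and at $a+1$ lie within
$$\frac{1-\kappa}2+\frac\kappa8+\frac\kappa4<\frac12$$
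of the same integer. So the edge is merged.

Write $w(e)\in L^2(\rho)$ for the function $s\mapsto w_s(e)$. Let $\mathcal V_s$ consist of the scalar function $e\mapsto w_s(e)$ and the $L^2(\rho)$-valued function $e\mapsto w_s(e)w(e)$. This is a test family with $N=2$ and $B\le C$. Define an operator on $L^2(\rho)$ by
$$M_x=\frac1{|S|}\sum_{i\in S}\sum_\pm\big(w(e_i^\pm)-1\big)\otimes\big(w(e_i^\pm)-1\big).$$

**4) An accurate $z$ passes few tests.** Fix $x$ and an accurate $z$. Let $G=G(x,z)$ have measure $\omega>0$. Put $u=\mathbf 1_G/\omega$ and $v(e)=\langle u,w(e)\rangle$. Then $\int u\,d\rho=1$ and $\|u\|^2=1/\omega$. By linearity of $U$ and the definition of $G$,
$$|U(v)|\le\zeta,\qquad |U(v^2)|=\Big|\int u(s)\,\big\langle u,U(w_sw)\big\rangle\,d\rho(s)\Big|\le\frac\zeta{\sqrt\omega}.$$
Since $|\varphi|\le R$ and $v(e)-1=\langle u,w(e)-1\rangle$, we also have
$$\big|U\big((1-v)^2\big)\big|\le R\,\langle u,M_xu\rangle\le R\|M_x\|/\omega .$$
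Apply $U$ to the identity $1=2v-v^2+(1-v)^2$. As $\omega\le1$, this gives
$$\tfrac12\le U(1)\le\big(3\zeta+R\|M_x\|\big)/\omega .$$
So $\omega\le6\zeta+2R\|M_x\|$. By (3) and Lemma 7,
$$\theta\le C\,(DL+1)\Big(\frac1L+\sqrt{\frac\Lambda m}\Big).$$
This proves both assertions. ∎

**Lemma 6.** *Inequality (3) holds for every test family. It requires only the site structure with (R1) and (i), and $\rho$ may be any distribution on $J$.*

*Proof.* 1) We construct a set $\mathcal Z$ of at most $2^b(L+2)$ maps $\mathcal Y\to\mathbb R^S$, depending only on the background. For each decoder $d$ include the map $z_i=Ld_i(y)$. Next take a set of at most $L+1$ points of $J$ that is $1/L$-dense in $J$. For each such point $\tilde s$ and each decoder $d$, include the map $z_i=L\hat t_i$, where $\hat t_i\in I$ minimizes
$$\big|\Phi_{j(i)}(\tilde s,t)-d_{j(i)}(y)\big|$$
over $t_i$, with the background fixed. If $|\tilde s-s|\le1/L$, then (i) and the triangle inequality give
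$$|z_i-x_i|\le C\big(|Ld_{j(i)}(y)-(A_sx)_{j(i)}|+1\big).$$

Let $\mathrm{Acc}_x$ be the set of $y$ for which some map in $\mathcal Z$ gives an accurate $z$. At any input, with probability at least $0.9$ some decoder has mean error at most $10D$. The outputs $j(i)$ are distinct and $|S|\ge\kappa m$. So for large $C_1$, Markov's inequality over the sites gives
$$K_x(\mathrm{Acc}_x)\ge0.9,\qquad K_{A_sx}(\mathrm{Acc}_x)\ge0.9 .$$

2) Let $\mathrm{Pass}_{x,s}$ be the set of $y$ such that $s\in G(x,z(y))$ for all maps $z\in\mathcal Z$. Draw $y\sim K_{A_sx}$, and condition on $s$, the background, $A_sx$ and $y$. By (R1) the site values are then independent. Each $x_i$ is uniform on the set $F_i$ of levels that produce the observed outputs in $O_i$.

For fixed $z\in\mathcal Z$ and $v\in\mathcal V_s$, the $i$-th term of $U(v)$ has conditional mean
$$\frac1{|F_i|}\sum_a v(i,a)\,\varphi(z_i-a)\,\big(\mathbf 1_{a+1\in F_i}-\mathbf 1_{a\in F_i}\big)=0,$$
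because $v$ is supported on merged edges. The terms have norm at most $2BR$, so $\mathbb E\|U(v)\|\le2BR/\sqrt{|S|}$. The bounded differences inequality [McDiarmid, 1989] gives, for $\lambda>0$,
$$\mathbb P\Big(\|U(v)\|>2BR\,(1+\sqrt{2\lambda})/\sqrt{|S|}\Big)\le e^{-\lambda}.$$
Take $\lambda=\log(10N|\mathcal Z|/\delta)$. For large $C_2$ a union bound gives $\mathbb E_{x,s}K_{A_sx}(\mathrm{Pass}_{x,s}^c)\le\delta/10$. Hence, with probability at least $0.9$ over $(x,s)$,
$$K_{A_sx}(\mathrm{Pass}_{x,s}^c)\le\delta .$$

3) Put $E_{x,s}=\mathrm{Acc}_x\cap\mathrm{Pass}_{x,s}$ and consider a pair $(x,s)$ as above. Then $K_{A_sx}(E_{x,s})>1/2$, so the forward guarantee gives $K_x(E_{x,s})>\delta$. The backward guarantee gives $K_x(\mathrm{Pass}_{x,s})>1/2$, and so $K_x(E_{x,s})>0.4$. In either case $\mathbb E_{x,s}K_x(E_{x,s})\ge\theta$.

The measure $K_x$ does not depend on $s$, so we may integrate over $s$ first. For fixed $x$ and $y$, the set of $s$ with $y\in E_{x,s}$ is empty or lies in $G(x,z)$ for an accurate $z$. This proves (3). ∎

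*Remark.* In the forward case, $K_x$ can be replaced by any distribution $\nu_x$ such that $K_{A_\gamma x}(E)>1/2$ implies $\nu_x(E)>\delta$. Consider a randomized procedure that makes $n\ge4$ queries to $f$. Suppose that at each $x$ it certifies the constant classifier with probability at least $2/3$, and that for every $f$ it issues a false certificate with probability at most $1/3$.

Let $\nu_x$ be the law of a uniformly chosen query in a run on the constant classifier. If $\nu_x(E)\le1/(4n)$, change the label on $E$. The same certificate is still issued with probability at least $2/3-1/4>1/3$, so it must be true. Thus $K_{A_\gamma x}(E)\le1/2$. All our forward lower bounds therefore apply to such procedures with $\delta=1/(4n)$.

**Lemma 7.** $\mathbb E\|M_x\|\le C(1/L+1/\sqrt m)$.

*Proof.* The summands of $M_x$ for different sites depend on disjoint patches. They are therefore independent, and their Hilbert–Schmidt norms are bounded. So $\mathbb E\|M_x-\mathbb EM_x\|\le C/\sqrt m$. It remains to prove that
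$$\mathbb E\,\big|\langle u,w(e_i^\pm)-1\rangle\big|^2\le C\|u\|^2/L\qquad\text{for all }u\in L^2(\rho).\tag{4}$$

The edge fails to be inner with probability $1/|W|\le C/L$. On inner edges, the Fourier series of $\chi$ gives
$$w_s-1=\sum_{h\in\mathbb Z^{O_i}\setminus\{0\}}\alpha_h\exp\big(2\pi\mathrm iL\,h\cdot\Phi\big),\qquad\sum_h|\alpha_h|\le C,$$
with coefficients independent of $s$ and of the pixels.

Fix $h$ and take $l$ from (iii). Freeze the other pixels of the patch. Let $E_a(s)$ be the exponential above when pixel $l$ has level $a\in W$. For $a\ne a'$,
$$\langle E_a,E_{a'}\rangle=\int\exp\big(2\pi\mathrm i\,(a-a')|h|\,\Psi(s)\big)\,d\rho(s),$$
where $\Psi$ is the average of $|h|^{-1}\partial_{t_l}(h\cdot\Phi)$ over $t_l$ between $a/L$ and $a'/L$. We have $|\Psi'|\ge c$ by (iii), and $|\Psi''|,|\Psi'''|\le C$ by (R1). Two integrations by parts give $|\langle E_a,E_{a'}\rangle|\le C/(a-a')^2$.

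The Gram matrix thus has bounded absolute row sums, and $\sum_{a\in W}|\langle u,E_a\rangle|^2\le C\|u\|^2$. The average over a uniform patch is therefore at most $C\|u\|^2/L$. Summing over $h$ by Minkowski's inequality proves (4). ∎

### A.3 Proof of Proposition 3

Let $\varrho=\max_\Gamma|\log\gamma|$ and draw $\log\beta$ uniformly from $[-8\varrho,8\varrho]$. Output $(x/L)^\beta$ plus Gaussian noise of deviation $\sigma$.

On the images considered, $(A_\gamma x/L)^\beta$ and $(x/L)^{\beta\gamma}$ are at $\ell_2$-distance at most $C\sqrt m/L$. Choose $\sigma$ so that this bound equals $\mu\sigma$, where $\mu^2=\frac14\log(1/\delta)$. By Cauchy–Schwarz, the two Gaussian laws $P,P'$ with these centers satisfy $P'(E)\le e^{\mu^2/2}\sqrt{P(E)}$, and conversely.

A shift by $\log\gamma$ moves at most $1/16$ of the mass of $\log\beta$ out of its interval. Integrating over the rest and using Jensen's inequality gives
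$$K_{A_\gamma x}(E)\le\tfrac1{16}+\delta^{-1/8}\sqrt{K_x(E)},$$
and likewise with the inputs interchanged. Since $1/16+\delta^{3/8}<1/2$, both guarantees hold.

To decode, clip to $[0,1]$ and invert the power, using $\beta$ to precision $1/L$. The expected error is $O(\sigma+1/L)$. ∎

### A.4 Proof of Theorem 4

**Part (a).** With $t=a/L$ we have $A_\gamma(a)-a=\operatorname{round}(L(t^\gamma-t))$. This sequence has one sign, vanishes at both ends, and its absolute value first rises and then falls. Hence
$$LV_1=2\max_a|A_\gamma(a)-a|.\tag{5}$$
We have $|\operatorname{round}(u)|\le2|u|$. Also $|t^\gamma-t|\le|\log\gamma|/e$, because the derivative of $t^\gamma$ in $\log\gamma$ is $t^\gamma\log t^\gamma$. So $V_1\le4|\log\gamma|/e\le2\varepsilon$.

Let $\sigma_a$ be the increments of $L(a/L)^\gamma$ before rounding. Then $r_a\le\lceil\sigma_a\rceil$. If $r_a\le2$, then $(r_a-1)^2=|r_a-1|$. Otherwise $\sigma_a>2$ and $r_a-1\le2(\sigma_a-1)$. By Jensen's inequality,
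$$V_2\le V_1+4\int_0^1(\gamma t^{\gamma-1}-1)^2\,dt=V_1+\frac{4(\gamma-1)^2}{2\gamma-1}\le6\varepsilon .$$
Apply Theorem 1 to two classes with $\underline{p_A}=1-\delta$ and $\overline{p_B}=\delta$. The choice $k=\log(1/\delta)/(12\varepsilon)$ gives the forward guarantee, and $k=1/(5\varepsilon)$ gives the backward one. In both cases $2/k\le24D_*$.

**Part (b).** We use the notation of A.2. All pixels are sites, $I=[1/2,3/4]$, $\gamma(s)=1-\varepsilon(1+s)/2$, and $\rho$ is uniform on $[0,1]$. Put $\alpha=\varepsilon/8$. On $I$ the slope of $t^\gamma$ lies between $2/3$ and $\gamma2^{1-\gamma}\le1-\alpha$. In particular, Lemma 6 applies with absolute constants.

Merging does not depend on the site, so we identify an edge with its level $a$. Let $\mu_s(a)$ be the indicator that $s$ merges $a$. An inner edge is merged whenever the fractional part of $L(a/L)^{\gamma(s)}+\frac12$ lies in $[0,\alpha)$.

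Put
$$q=\Big\lceil\frac{32}\alpha\log\frac{18}\theta\Big\rceil,\qquad\tau=\Big\lceil\frac4\alpha\log L\Big\rceil .$$
Since $q\le C/D_*$, it suffices to derive a contradiction from
$$R\le\min\left\{\frac L{100(q+1)},\ \frac1{\log^2L}\sqrt{\frac m{b+\log^2L}}\right\}.\tag{6}$$
Below, $O(\cdot)$ and $o(1)$ refer to $L\to\infty$ with $\varepsilon,\delta$ fixed, uniformly in $m$, $b$ and the scheme.

**1) The tests.** Let $\mathcal V_s$ consist of all products
$$\mu_s\,\mathbf 1_T\prod_{r}(1-\mu_{s_r})$$
with at most $\tau$ parameters $s_r$, where $T$ is obtained by removing at most $q$ intervals from the set of inner edges. Each $A_\gamma(a)$ is monotone in $\gamma$, so there are at most $(L+1)^2$ different functions $\mu_s$. Hence $\log N=O(\log^2L)$, and (6) gives $\tau\zeta=o(1)$.

By Hoeffding's inequality, with probability $1-o(1)$ the frequency in $x$ of every interval of levels is within $\Delta=2\sqrt{(\log L)/m}$ of its mean. By (6), $\Delta\le R\Delta=o(1)$. Lemma 6 therefore provides such an $x$ and an accurate $z$ for which $G=G(x,z)$ has measure greater than $\theta/3$.

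**2) Few places escape merging.** Call an inner edge *spared* if less than a fraction $\alpha/2$ of $G$ merges it. We claim that there are no $q$ spared edges at mutual distances at least $L/(100q)$.

Suppose there are, and let $X(s)$ be the number of them merged by $s$. Its mean over $G$ is less than $q\alpha/2$. So $X\le3q\alpha/4$ on at least a third of $G$, which is a set of measure greater than $\theta/9$. But Lemma 8 and the Chernoff bound give
$$\rho(X\le3q\alpha/4)\le\mathbb P\big(\mathrm{Bin}(q,\alpha)\le3q\alpha/4\big)+o(1)\le e^{-q\alpha/32}+o(1)\le\frac\theta{18}+o(1).$$
This proves the claim.

Taking a maximal separated set, we cover the spared edges by at most $q$ intervals of length $L/(50q)$. Let $T$ be the set of remaining inner edges.

**3) $U(\mathbf 1_T)$ is large.** A pixel with both adjacent edges in $T$ contributes a nonnegative term, which equals $1$ if $|z_i-x_i|\le R-1$. The other pixels have levels in at most $q+2$ intervals of total length $L/50+O(1)$. Since $|W|=L/4+O(1)$, their frequency is at most $0.08+o(1)$.

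A negative term, of size at most $R$, can occur only when exactly one adjacent edge lies in $T$. This happens at no more than $2(q+1)$ levels. By (6),
$$U(\mathbf 1_T)\ge\frac12-0.08-2(q+1)R\Big(\frac1{|W|}+\Delta\Big)-o(1)>\frac14 .$$

**4) $U(\mathbf 1_T)$ is small.** Draw $s_1,\dots,s_\tau$ independently from $\rho$ conditioned on $G$. An edge of $T$ is merged by none of them with probability at most $(1-\alpha/2)^\tau\le L^{-2}$. So for some choice every edge of $T$ is merged, and
$$\mathbf 1_T=\sum_{r=1}^\tau\mu_{s_r}\mathbf 1_T\prod_{r'<r}(1-\mu_{s_{r'}}).$$
The $r$-th summand belongs to $\mathcal V_{s_r}$, and $s_r\in G$. Hence $|U(\mathbf 1_T)|\le\tau\zeta=o(1)$, contradicting step 3. ∎

**Lemma 8.** *Fix $q$, $\eta>0$ and a nondegenerate compact interval of factors, and let $\gamma$ be uniform on that interval. As $L\to\infty$, the law of $(Lt_1^\gamma,\dots,Lt_q^\gamma)$ modulo $1$ converges weakly to the uniform law on the torus. The convergence is uniform over $t_1,\dots,t_q\in[1/2,3/4]$ at mutual distances at least $\eta$.*

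*Proof.* By compactness it suffices to treat sequences $L_\nu\to\infty$ and $t^{(\nu)}\to t$, where $t$ has distinct coordinates. Fix $h\in\mathbb Z^q\setminus\{0\}$. The functions $F_\nu(\gamma)=\sum_rh_r(t_r^{(\nu)})^\gamma$ converge in $C^2$ to a function $F$ with
$$F'(\gamma)=\sum_rh_r\,t_r^\gamma\log t_r .$$
Distinct exponentials are linearly independent. So $F'$ is a nonzero analytic function and has finitely many zeros in the interval.

Remove neighborhoods of these zeros of arbitrarily small total length. On the rest, $|F_\nu'|$ is bounded below for large $\nu$, and integration by parts bounds the integral of $\exp(2\pi\mathrm iL_\nu F_\nu)$ by $O(1/L_\nu)$. Thus every nonzero Fourier coefficient tends to $0$, which proves the convergence. ∎

### A.5 Proof of Theorem 5

Put $k=\min\{L,\delta^{-1/2}/28\}$. If $k<1$, a constant scheme satisfies the claim. Otherwise let $Q=\lfloor L/k\rfloor\ge1$ and $\psi_\alpha(x)=\operatorname{round}(x/\alpha)$. With probability $3/4$, take $\alpha$ uniform among the $Q$ odd integers in $(2Q,4Q)$. With probability $1/4$, take it uniform on $[Q,9Q]$.

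1) For odd $q$ and real $u$,
$$\operatorname{round}\big(\operatorname{round}(u)/q\big)=\Big\lfloor\frac{\lfloor u+1/2\rfloor+(q-1)/2}q\Big\rfloor=\operatorname{round}(u/q).$$
So $\psi_q\circ A_\gamma=\psi_{q/\gamma}$ exactly.

2) On $[Q,9Q]$ the map $\psi_\alpha$ changes only at fractions $\alpha=2a/(2j-1)$ with $0<2j-1\le2L/Q\le4k$. Distinct such fractions differ by at least $1/(8k^2)$. The map is constant on the half-open intervals between them.

Hence, for each $\alpha_0\in(2Q,8Q)$, the set of $\alpha\in(\alpha_0-1,\alpha_0+1)$ with $\psi_\alpha=\psi_{\alpha_0}$ has length at least $1/(8k^2)$. The points $q/\gamma$ lie in $(2Q,8Q)$ and are at least $2$ apart, so their sets are disjoint. For every $E$ it follows that
$$K_x(E)\ge\frac14\cdot\frac{\#\{q:\psi_{q/\gamma}(x)\in E\}}{8Q\cdot8k^2}=\frac{\mathbb P_q\big(\psi_q(A_\gamma x)\in E\big)}{256k^2}.$$
If $K_x(E)\le\delta$, then $K_{A_\gamma x}(E)\le\frac14+192k^2\delta<\frac12$.

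3) Each $\psi_\alpha(a)\in\{0,\dots,L\}$ is monotone in $\alpha$, so at most $(L+1)^2$ different maps occur. Choose one $\alpha$ for each map and decode $y$ as $\alpha y/L$. The error is at most $9Q/(2L)\le4.5/k\le126\sqrt\delta+5/L$. ∎

## B Examples of regular families

**Tone curves.** Let $\Phi_\gamma$ apply a smooth curve $\phi(\gamma,t)$ to each pixel, and take $P_i=O_i=\{i\}$. The conditions hold near any point where $0<\partial_t\phi<1$ and $\partial_\gamma\partial_t\phi\ne0$. Such a point exists for $\gamma t$ on any interval of factors in $(0,1)$. It also exists for $t^\gamma$ on any interval of positive factors: take $t$ near $1$ if $\gamma<1$, and $t$ small if $\gamma>1$.

**Filters.** Let $\Phi_\gamma$ be convolution with a probability kernel $\eta_\gamma$ that is smooth in $\gamma$ and supported in a fixed finite set $F$. Work near a parameter where $\eta_\gamma$ is not a point mass and $\partial_\gamma\eta_\gamma\ne0$. Take $O_i=i+F$ and $P_i=i+F-F$, with sites on a sparse lattice away from the border.

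Conditions (R1) and (R2) are immediate. The vector in (R3) is, up to a constant factor, the correlation of $h$ with $\partial_\gamma\eta_\gamma$. It is nonzero for $h\ne0$, since a product of nonzero Laurent polynomials is nonzero. Compactness of the unit sphere gives (R3). Sub-pixel translation with bilinear interpolation is a special case.

**Rotation and scaling.** Consider $n\times n$ images with bilinear interpolation, and let $\Gamma$ contain a neighborhood of the identity. Let the angle, or the logarithm of the scale, be $(1+s)/(2n)$. The sampling point of pixel $j$ is then displaced by $\frac{1+s}2V(j/n)+O(1/n)$, where $V$ is an invertible linear map. The same estimate holds for the derivatives in $s$.

Choose the sites in the region where both coordinates of $V(j/n)$ lie in $[0.1,0.2]$. On each patch the transformation is within $O(1/n)$, in $C^4$, of a sub-pixel translation from a compact nondegenerate family. So the conditions hold with a fixed $\kappa$ for all large $n$.

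## C Certification results

Let $L=255$. Since the $r_a$ are nonnegative integers, (5) gives
$$LV_2=2\max_a|A_\gamma(a)-a|+\sum_{a:\,r_a\ge3}(r_a-1)(r_a-2).$$
Moreover $\max_t|t^\gamma-t|=\gamma^{1/(1-\gamma)}|1-1/\gamma|$, which increases as $\gamma$ moves away from $1$. At $\gamma=0.71,\ 0.86,\ 1.15,\ 1.33,\ 2$ the first term is therefore at most $64,\ 28,\ 26,\ 54,\ 128$.

For $\gamma\in[1,2]$ all unrounded increments are at most $2$. For $\gamma\in[0.86,1]$ the first is below $2.2$ and the others are below $2$. In both cases every $r_a\le2$ and the sum vanishes.

For $\gamma\in[0.71,1]$ the unrounded increments decrease in $a$, and the first eight are largest at $\gamma=0.71$. There they are below $4.99$, $3.18$, $2.73$, $2.47$, $2.30$, $2.17$, $2.06$ and $1.98$. So the sum is at most $12+6+5\cdot2=28$.

This gives the bounds $28$, $92$ and $128$ in Table 1. The remaining entries are $\frac12\big(1+\sqrt{1-e^{-kV_2}}\big)$, evaluated at these bounds and rounded up.
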